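# Standard Transformers Achieve a Cubic Approximation Rate on Long Sequences: Sharp Entropy, Sample Complexity and Regression Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the sup-norm metric entropy of standard softmax Transformers of uniform width, for every placement of the attention layers and every sequence length $N\ge2$. With $M$ parameters, $K$ attention layers, feedforward blocks of bounded depth, width $W$ and weight bound $B$, the entropy has order $MK^2\log(WB)$. Normalizing the inputs of the attention layers removes exactly one factor $K$. We then show that all of this entropy can be used on long sequences. The length-independent sample complexity therefore has the same order, and Transformers with weights in $[-1,1]$ approximate $\gamma$-Hölder functions of $n$ tokens in $\mathbb R^d$ at the rate $M^{-3\gamma/(dn)}$. No sequence length gives a better exponent, and ReLU networks with arbitrary weights cannot exceed the rate $M^{-2\gamma/(dn)}$. Least squares attains the minimax regression rate with no logarithmic factor and with the cube root of the usual number of parameters. The cubic rate uses sequences whose length is exponential in the depth.

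## 1 Introduction

### 1.1 Background

For ReLU feedforward neural networks (FNNs), the product of the number of parameters and the depth determines, up to logarithms, both the VC dimension [1] and, for bounded weights, the metric entropy [14]. Bit extraction [2] turns this capacity into approximation power. Networks with $M$ weights approximate $\gamma$-Hölder functions of $dn$ variables uniformly at the rate $M^{-2\gamma/(dn)}$, up to logarithms, and no choice of weights does better [13, 23, 24].

Transformers [21] are universal approximators [25], and rates for them were obtained in [4, 8, 9, 19]. On Hölder classes these rates do not exceed those of FNNs; see the survey in [4]. Our starting point is the work of Lai and Sun [12]. They reach accuracy $\epsilon$ with $O(\epsilon^{-dn/\gamma})$ parameters, and they deduce the minimax regression rate up to a factor $(\log m)^2$. They describe an architecture by its *size tuple* and *dimension vector*, with the aim of comparing the generalization errors of different structures.

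Their covering estimate [12, Lemma 4] contains a Lipschitz constant whose logarithm is *quadratic* in the number $K$ of attention layers. For FNNs the corresponding logarithm is linear in the depth. The difference has no effect in [12], where $K$ is fixed, but it is the dominant feature of the bound for deep models. This raises our first question.

*What is the metric entropy of the standard Transformers with a given size tuple?*

Large entropy need not be useful, since it may only record the exact positions of a few steep edges. For hard attention and unrestricted weights, Yang, Srebro and Li [22] proved that the VC dimension at length $N$ is essentially $MK\log(MN)$. Bounds for softmax attention with unrestricted weights also grow with $N$ [5]. With bounded weights there are upper bounds independent of $N$ [19, 20], but we know of no matching lower bound for deep models. This raises our second question.

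*Can Transformers turn their extra entropy into approximation power beyond that of FNNs, and how many samples does it cost?*

### 1.2 Main Results

We use the architecture of [12], with a fixed positional encoding so that the number of parameters does not depend on the length. An input $\boldsymbol X\in[0,1]^{d\times N}$ has columns $\boldsymbol x_0,\dots,\boldsymbol x_{N-1}$. Put $p_j=j/N$, and let $\boldsymbol E$ have columns $(1,p_j,p_j^2)^\top$. The embedding layer is
$$\mathcal F_{EB}(\boldsymbol X)=\boldsymbol W_{EB}\boldsymbol X+\boldsymbol W_{PE}\boldsymbol E .$$
The feedforward block $\mathcal F_{FF}^{(l)}$ acts on each column by $L_l$ affine maps, separated by the ReLU $\sigma_R$, with hidden width $W_l$. The self-attention layer with $H_l$ heads of size $S_l$ is
$$\mathcal F_{SA}^{(l)}(\boldsymbol Y)=\boldsymbol Y+\sum_{h=1}^{H_l}\boldsymbol W_O^{(h)}\boldsymbol W_V^{(h)}\boldsymbol Y\,\sigma_S\big(\boldsymbol Y^\top\boldsymbol W_K^{(h)\top}\boldsymbol W_Q^{(h)}\boldsymbol Y\big),$$
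where $\sigma_S$ is the columnwise softmax. A Transformer is a map
$$\boldsymbol T=\mathcal F_{FF}^{(K)}\circ\mathcal F_{SA}^{(K)}\circ\cdots\circ\mathcal F_{SA}^{(1)}\circ\mathcal F_{FF}^{(0)}\circ\mathcal F_{EB}.$$
Its size tuple lists the pairs $(L_l,W_l)$ and $(H_l,S_l)$. Its dimension vector is $(d,d_0,\dots,d_K,1)$, where $d_l$ is the input dimension of block $l$. In the *normalized* variant, every column $\boldsymbol y$ of $\boldsymbol Y$ inside the sum over heads is replaced by $\boldsymbol y/\sqrt{1+\|\boldsymbol y\|_2^2/d_l}$.

All $M$ parameters lie in $[-B,B]$, with $B\ge1$. The number $W$ is an upper bound for $d+3$ and for all $W_l,d_l,H_l,S_l$. Let $\mathcal F_N$ be the class of functions on $[0,1]^{d\times N}$ obtained by truncating the first output $\boldsymbol T(\boldsymbol X)_0$ to $[-1,1]$. Let $\mathcal N(\epsilon,\mathcal F_N)$ be its sup-norm covering number. Let $\mathfrak L$ be the largest Lipschitz constant of its members for the maximum-entry norm.

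*Stage* $l$ consists of block $l-1$ and attention layer $l$. The embedding belongs to stage $1$, and stage $K+1$ is the last block. For $1\le l\le K+1$ put
$$D_l=L_0+\dots+L_{l-1},\qquad M_l=\text{the number of parameters in stages }1,\dots,l .$$
An architecture is *regular* if $W_l=d_l=W$, $L_l\ge2$, $S_l\ge2$ and $H_lS_l\le W$ for all $l$. In that case $M_l\asymp W^2D_l$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for $0<\epsilon\le1/4$, with absolute implied constants.*

1. *For every architecture and every $N$,*
$$\log\mathcal N(\epsilon,\mathcal F_N)\le44\log(WB)\sum_{l=1}^{K+1}M_lD_l+M\log\frac1\epsilon .$$
2. *For every regular architecture with $W,D_{K+1}\ge C_0$ and every $N\ge2$,*
$$\log\mathcal N(\epsilon,\mathcal F_N)\asymp W^2\log(WB)\sum_{l=1}^{K+1}D_l^2+M\log\frac1\epsilon,\qquad\log\mathfrak L\asymp\log(WB)\sum_{l=1}^{K+1}D_l .$$
3. *For the normalized variant, part 2 holds with each sum replaced by its last term.*

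The term $W^2D_l^2\log(WB)$ is the entropy of an FNN of depth $D_l$ [14]. So each attention layer adds as much entropy as an FNN made of all the feedforward layers before it. The order of the blocks matters. If one block has depth $L\ge K^{3/2}$ and the others have depth $2$, then $\sum D_l^2$ has order $KL^2$ when the deep block comes first, and order $L^2$ when it comes last.

For the remaining theorems, the architecture is regular and satisfies
$$L_0=\dots=L_K=L,\qquad K,W\ge C_0,\qquad 1\le B\le2^{WKL}.$$
Then $M\asymp W^2KL$. We put
$$\mathfrak C=W^2K^3L^2\log(WB),\qquad N_*=\lfloor(WB)^{c_0KL}\rfloor .$$
The large constant $C_0$, the small constant $c_0>0$ and all implied constants are absolute in Theorem 2. In Theorems 3 and 4 they may depend on $d,n,s,\lambda$.

In regression we observe $m$ independent pairs $(\boldsymbol X_i,\,f_0(\boldsymbol X_i)+\xi_i)$, with $\boldsymbol X_i\sim\mu$ and independent standard Gaussian noise $\xi_i$.

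**Theorem 2.** *There are $I\gtrsim\mathfrak C$ sequences of length $N_*$ on which $\mathcal F_{N_*}$ realizes every $\{0,1\}$-valued function exactly. Moreover, for $2\le m\le(WB)^{K^2L}$,*
$$\sup_N\ \inf_{\hat f}\ \sup_{\mu,\ f_0\in\mathcal F_N}\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\asymp\min\Big\{1,\frac{\mathfrak C}m\Big\}.$$

Next let $s\in\mathbb N_{\ge0}$, $0<\lambda\le1$ and $\gamma=s+\lambda$. Let $\mathcal H$ be the unit ball of $C^{s,\lambda}([0,1]^{d\times n})$. For $N\ge n$, let $\mathcal F_N^0$ be the class of functions on $[0,1]^{d\times n}$ obtained from $\mathcal F_N$ by appending $N-n$ zero tokens to the input. Such padding is also studied in complexity theory [18].

**Theorem 3.** *There is a constant $C_1$ such that $N_*\ge(WKL)^{C_1}$ and the following hold.*

1. *Let $(WKL)^{C_1}\le N\le N_*$. For every $f\in\mathcal H$ there is a Transformer $\boldsymbol T$ such that, for all $\boldsymbol X\in[0,1]^{d\times N}$ and $0\le j\le N-n$,*
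$$|\boldsymbol T(\boldsymbol X)_j-f(\boldsymbol x_j,\dots,\boldsymbol x_{j+n-1})|\lesssim(MK\log N)^{-\gamma/(dn)} .$$
*At $N=N_*$ this bound has order $\mathfrak C^{-\gamma/(dn)}$.*
2. *For every $N\ge n$,*
$$\sup_{f\in\mathcal H}\ \inf_{g\in\mathcal F_N^0}\|f-g\|_{L^1}\gtrsim\mathfrak C^{-\gamma/(dn)} .$$

Thus the best error over all lengths has order $\mathfrak C^{-\gamma/(dn)}$ in every $L^t$ norm, $1\le t\le\infty$. For fixed $W$, $L=2$ and $B=1$, it is
$$\Theta\big(M^{-3\gamma/(dn)}\big).$$
For normalized Transformers, the proof of part 2 applies with $\mathfrak C/K$ in place of $\mathfrak C$. In the same regime their error is therefore $\gtrsim M^{-2\gamma/(dn)}$ at every length.

**Theorem 4.** *Choose any $K,L,W,B$ as above with $\mathfrak C\asymp m^{dn/(2\gamma+dn)}$, and let $\hat f$ be a least squares estimator over $\mathcal F_{N_*}^0$. For every $\mu$ and every $f_0\in\mathcal H$,*
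$$\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\lesssim m^{-2\gamma/(2\gamma+dn)} .$$
*Conversely, suppose that an estimator with values in $\mathcal F_N^0$, for any $N$, attains this rate over $\mathcal H$ for uniform $\mu$. Then $\mathfrak C\gtrsim m^{dn/(2\gamma+dn)}$.*

This is the minimax rate [17]. With $B=1$ we have $\mathfrak C\lesssim M^3$, so among these architectures the least sufficient number of parameters has order $m^{dn/(3(2\gamma+dn))}$. This is the cube root of the number used in [12].

### 1.3 Our Contributions

- **Entropy.** Theorem 1 shows that the exponent $K^2$ in [12] is necessary, already for two tokens. For bounded $L$, storing a Transformer to uniform accuracy $1/4$ takes $\Theta(K^2\log(WB))$ bits per parameter. The lower bound is the new part. The upper bound is a routine refinement of [12], using the softmax estimate of [6]. The growth of the Lipschitz constant of one attention layer with the size of its input is known [3, 10], as is the fact that normalization prevents it [7].

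- **Sample complexity.** Theorem 2 determines the length-independent sample complexity. The closest construction is that of [22], from which we take the idea of reading one large digit per layer by nearest-integer attention. That construction uses hard attention and weights of order $N$. We replace these weights by a nonlinear amplifier made from softmax, and we choose the stored numbers by backward iteration so that its nonlinearity causes no error.

- **Approximation and regression.** To our knowledge, Theorem 3 is the first Hölder rate for standard Transformers that exceeds the limit for ReLU networks of the same size, and it has a matching lower bound. Cubic rates were known for the nonstandard nested networks of [26]. Removing logarithms from regression bounds by matching entropy with approximation follows [14].

The gain is in the number of parameters, and it does not reduce computation or the total number of bits. The length $N_*$ is polynomial in $M$ for bounded $K,L,B$, but it is exponential in $M$ in the cubic regime. We do not claim that part 1 of Theorem 3 is optimal at shorter lengths.

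### 1.4 Organization of This Paper

Section 2 states the intermediate results and derives the four theorems. Sections 3–5 give the constructions. Section 6 proves the Lipschitz estimates, and Section 7 concludes.

## 2 Proofs of Main Results

### 2.1 Proof of Theorem 1

Put $P=WB$ and $\Sigma_j=\sum_{l=j}^{K+1}D_l$. The next two results are proved in Sections 6 and 3.

**Lemma 1.** *If the parameters of one layer of stage $j$ change by at most $\delta$ each, within $[-B,B]$, then every output entry changes by at most $P^{40\Sigma_j}\delta$. Also $\mathfrak L\le P^{40\Sigma_1}$. For the normalized variant both statements hold with $D_{K+1}$ in place of $\Sigma_j$ and $\Sigma_1$.*

**Proposition 1.** *The lower bounds in parts 2 and 3 of Theorem 1 hold.*

*Proof of Theorem 1.* Round each parameter of stage $j$ towards zero to a multiple of $\delta_j=\epsilon P^{-41\Sigma_j}$, one layer at a time. There are $1+K+D_{K+1}\le2D_{K+1}\le P^{D_{K+1}}$ layers. By Lemma 1 the total error is at most $\epsilon$.

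A rounded parameter of stage $j$ takes at most $3B/\delta_j\le P^{44\Sigma_j}/\epsilon$ values. With $M_0=0$ we have $\sum_j(M_j-M_{j-1})\Sigma_j=\sum_lM_lD_l$, which proves part 1. The same argument applies to the normalized variant with $D_{K+1}$ in place of $\Sigma_j$. Parts 2 and 3 now follow from $M_l\asymp W^2D_l$, Lemma 1 and Proposition 1. ∎

For the architectures of Theorems 2–4 we obtain
$$\log\mathcal N(\epsilon,\mathcal F_N)\lesssim\mathfrak C+M\log(1/\epsilon),\qquad M\log\mathfrak C\lesssim\mathfrak C. \tag{1}$$
The second inequality holds because $\log\mathfrak C\lesssim KL\log(WB)$.

### 2.2 Proof of Theorem 2

We describe our Transformers as programs.

**Definition 1.** A *program* gives each token a vector $\boldsymbol h$ of real registers. Initially each register of token $j$ is a linear combination of $1,p_j,p_j^2$ and the entries of $\boldsymbol x_j$, with coefficients in $[-B,B]$. All tokens execute the same steps, which are of two kinds.

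- A *local step* replaces $\boldsymbol h$ by $\boldsymbol A\boldsymbol h$, where $\boldsymbol A$ has entries in $[-B,B]$, and then applies $\sigma_R$ to a chosen set of registers.
- An *attention step* picks query registers $q,q'$, key registers $\kappa,\kappa'$ and a value register $v$. To a chosen set of registers of token $i$ it adds
$$\frac{\sum_jv_j\exp(q_i\kappa_j+q_i'\kappa_j')}{\sum_j\exp(q_i\kappa_j+q_i'\kappa_j')} .$$

One register is the output. We always keep registers holding $0$, $1$, $p_j$ and $p_j^2$.

**Lemma 2.** *Consider a regular architecture and a program with at most $W/2$ registers. Block $l$ can execute up to $L_l-1$ local steps. An attention layer can execute one attention step or the identity. In particular, if all $L_l=L$, a program with $a$ attention steps and $t$ local steps is realized whenever $a+t/(L-1)\le K$.*

*Proof.* Inside a block, store $\boldsymbol h$ as $\boldsymbol h^\pm=\sigma_R(\pm\boldsymbol h)$. A local step is the hidden layer $\sigma_R(\pm\boldsymbol A(\boldsymbol h^+-\boldsymbol h^-))$, with the negative part of each rectified register set to zero. The last affine map of the block returns $\boldsymbol h^+-\boldsymbol h^-$. An attention step is one head of size two whose matrices have entries $0$ and $1$. Taking $\boldsymbol W_O=0$ gives the identity. Finally, the $a+1$ runs of local steps occupy at most $a+1+t/(L-1)$ blocks. ∎

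For integers $k\ge1$ and $w\ge2$, a program has *scale $(k,w)$* if it uses $O(k)$ attention steps, $O(kL)$ local steps and $O(w)$ registers. We write $Q=w^2kL$, and we will require
$$N\le(wB)^{kL},\qquad\log_2N\le Q^2. \tag{2}$$

If the implied constant in the scale is $C$, we choose
$$k=\lfloor K/(3C)\rfloor,\qquad w=\lfloor W/(2C)\rfloor. \tag{3}$$
By Lemma 2 the program then fits into our architecture. For large $C_0$ we have $k\asymp K$, $w\asymp W$, $Q\asymp M$ and $wB\ge\sqrt{WB}$. The assumption $B\le2^{WKL}$ gives $\log_2N_*\le2c_0W(KL)^2$. Hence, for small $c_0$, condition (2) holds for all $N\le N_*$.

The following memorization result is the main construction. It is proved in Section 4.

**Proposition 2.** *Let $\beta\ge1$ be an integer, let $N\ge2^{\beta+3}$ satisfy (2), and put*
$$I=Qk\Big\lfloor\frac{\log_2N}{\beta+3}\Big\rfloor .$$
*For any integers $y_0,\dots,y_{I-1}\in[0,2^\beta)$ there is a program with the following property. Every token that is given an integer $i\in[0,I)$ returns exactly $y_i$, whatever the other tokens are given. The program uses $O(k)$ attention steps, $O(kL+\beta/\log w)$ local steps and $O(w)$ registers, with absolute constants.*

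We also use a known oracle inequality.

**Lemma 3** ([15, Lemma 4]). *Let $f_0$ and all members of $\mathcal F$ take values in $[-1,1]$, and let $\hat f$ be a least squares estimator over $\mathcal F$. For $0<\delta\le1$, with an absolute constant,*
$$\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\lesssim\inf_{f\in\mathcal F}\|f-f_0\|_{L^2(\mu)}^2+\frac{1+\log\mathcal N(\delta,\mathcal F)}m+\delta .$$

*Proof of Theorem 2.* Apply Proposition 2 with $\beta=1$, $N=N_*$ and the choice (3). Then $I\asymp\mathfrak C$. Let $\boldsymbol X^{(i)}$ have all entries equal to $i/I$. Since $I\le Q^4\le w^{8kL}$, multiplication by $I$ takes $O(kL)$ local steps (Lemma 4(a) below). So every binary labelling of these sequences is realized.

For the upper bound on the risk, use Lemma 3 with $\delta=1/(4m)$. Our range of $m$ gives $M\log m\lesssim\mathfrak C$, so (1) bounds the risk by $O(\mathfrak C/m)$. The risk is also at most $4$.

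For the lower bound, put $I'=\min\{I,m\}$. Let $\mu$ give mass $1/m$ to each of $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(I'-1)}$ and the remaining mass to $\boldsymbol X^{(0)}$. Draw the labels independently and uniformly from $\{0,1\}$. A point of mass $1/m$ is absent from the sample with probability $(1-1/m)^m\ge1/4$. In that event every estimator has expected squared error at least $1/4$ there. The average risk is therefore at least $(I'-1)/(16m)\gtrsim\min\{1,\mathfrak C/m\}$. ∎

### 2.3 Proof of Theorem 3

The next proposition is proved in Section 5. Its constants depend only on $d,n,s,\lambda$.

**Proposition 3.** *There is a constant $C_2$ with the following property. If $N\ge Q^{C_2}$ satisfies (2) and $f\in\mathcal H$, then a program of scale $(k,w)$ computes $f(\boldsymbol x_j,\dots,\boldsymbol x_{j+n-1})$ at every token $j\le N-n$, with uniform error $O\big((Qk\log N)^{-\gamma/(dn)}\big)$.*

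*Proof of Theorem 3.* Use the choice (3) and put $C_1=2C_2$. Since $Q\le(WKL)^2$ and $Qk\asymp MK$, Proposition 3 gives part 1. For large $C_0$ we have $(WB)^{c_0KL}\ge(2W)^{c_0KL/2}\ge2(WKL)^{C_1}$, so $N_*$ lies in the stated range.

For part 2, divide the cube into $q^{dn}$ equal subcubes, with $q\ge8$. Place in each a rescaled copy of a fixed smooth bump, of height $cq^{-\gamma}$. For a small constant $c$, every sum of distinct bumps belongs to $\mathcal H$. By the Varshamov–Gilbert bound, at least $2^{q^{dn}/8}$ of these sums differ pairwise on at least $q^{dn}/8$ subcubes. Their $L^1$ distances exceed $4\epsilon$, where $\epsilon=c'q^{-\gamma}$.

Suppose that each sum is within $\epsilon$ of a member of $\mathcal F_N^0$ in $L^1$. The approximants are then more than $2\epsilon$ apart in the sup norm, so (1) gives
$$q^{dn}\lesssim\mathfrak C+M\log q .$$
Take $q=\lceil(A\mathfrak C)^{1/(dn)}\rceil$. By (1) again, $A\lesssim1+\log A$, which is false for a large constant $A$. So the worst-case error is at least $\epsilon\asymp\mathfrak C^{-\gamma/(dn)}$. ∎

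### 2.4 Proof of Theorem 4

Truncation does not increase the distance to $f_0$. Lemma 3 with $\delta=1/(4m)$, Theorem 3 and (1) give
$$\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\lesssim\mathfrak C^{-2\gamma/(dn)}+\frac{\mathfrak C+M\log m}m .$$
Our choice of $\mathfrak C$ gives $M\log m\lesssim M\log\mathfrak C\lesssim\mathfrak C$, and the rate follows. For uniform $\mu$, part 2 of Theorem 3 shows that every estimator with values in $\mathcal F_N^0$ has worst-case risk $\gtrsim\mathfrak C^{-2\gamma/(dn)}$. This proves the converse. ∎

## 3 Proof of Proposition 1: Construction of a Packing

### 3.1 Technical Lemmas

Lemmas 4 and 5 are bounded-weight versions of standard ReLU constructions [1, 13, 23]. We repeatedly use the identity
$$x\chi=\sigma_R(x+\chi-1)\qquad\text{for }x\in[0,1],\ \chi\in\{0,1\}. \tag{4}$$

**Lemma 4.** *Let $r\ge1$ and $w\ge2$ be integers. Each of the following can be computed with $O(r)$ local steps and $O(w)$ registers:*

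- *(a) the product $Ax$, for a fixed constant $A$ with $|A|\le(wB)^r$;*
- *(b) $\operatorname{dist}(x,\mathbb Z)$, for $x\in[0,w^r]$;*
- *(c) the quotient and remainder of an integer $i\in[0,w^r)$ on division by a fixed integer $A\in[1,w^r]$;*
- *(d) the product of $x,y\in[-1,1]$, up to an error $w^{-r}$.*

*Proof.* (a) Make $w$ copies of $x$. Replacing each copy by $B$ times the sum of all copies multiplies it by $wB$. Do this $r$ times, and then multiply by $A(wB)^{-r}\in[-1,1]$.

(b) For $x\in[0,wA]$,
$$\operatorname{dist}(x,A\mathbb Z)=x+2\sum_{i=1}^{2w-1}(-1)^i\sigma_R(x-iA/2).$$
Apply this map for $A=w^{r-1},\dots,w,1$ in turn. Each application preserves the distance to $\mathbb Z$. The shifts $iA/2$ are fractions of a register holding $wA$. That register is created once by (a) and divided by $w$ after each round.

(c) The function $e(x)=\operatorname{dist}(x/A,\mathbb Z)$ is affine on $[i,i+\frac12]$, with slope $\pm1/A$. Hence $\chi=\frac12+A\big(e(i+\frac12)-e(i)\big)$ lies in $\{0,1\}$. The remainder is $A[e(i)\chi+(1-e(i))(1-\chi)]$, which we compute by (4), (a) and (b). Subtracting it from $i$ and dividing by $A$ gives the quotient.

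(d) Let $q(x)=x(1-x)$, and let
$$\phi(x)=\Big(1-\frac1w\Big)x-\frac2w\sum_{i=1}^{w-1}\sigma_R(x-i/w)$$
be its piecewise linear interpolant at the points $i/w$. On $[0,1]$,
$$q(x)=\phi(x)+w^{-2}q\big(\operatorname{dist}(wx,\mathbb Z)\big).$$
Iterating $r$ times computes $q(x)$, and hence $x^2$, up to an error $w^{-2r}/4$. Now use $xy=|\frac{x+y}2|^2-|\frac{x-y}2|^2$. ∎

**Lemma 5.** *Let $a_i\in[0,1]$ for $0\le i<w^2\tau$. A program with $O(\tau)$ local steps and $O(w)$ registers maps $(i,x)$ to $a_ix$, for every such integer $i$ and every $x\in[0,1]$.*

*Proof.* Write $i=(tw+u)w+v$ with $0\le u,v<w$, and write $a_i=a_{tuv}$. By Lemma 4, in $O(\log2\tau)$ steps we compute $t,u,v$ and the indicators
$$e_{u'}=\sigma_R(1-|u-u'|),\qquad e'_{v'}=\sigma_R(1-|v-v'|),\qquad0\le u',v'<w .$$
The constants $u',v'$ are fractions of a register holding $w$. The products $xe_{u'}$ come from (4).

Now run rounds $t'=0,\dots,\tau-1$. A counter holding $t-t'$ provides $\chi_{t'}=\sigma_R(1-|t-t'|)$. Round $t'$ takes $O(1)$ steps and adds to the output
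$$\sum_{v'}\sigma_R\Big(\sum_{u'}a_{t'u'v'}\,xe_{u'}+e'_{v'}+\chi_{t'}-2\Big). \tag{5}$$
This equals $a_ix$ if $t'=t$, and it is zero otherwise. ∎

The next lemma is the amplifier. Let $\bar p$ be the mean of the $p_j$, and put
$$G(a)=\frac{\sum_j(p_j-\bar p)e^{ap_j}}{\sum_je^{ap_j}} .$$

**Lemma 6.** *For $N\ge2$, the function $G$ is continuous, odd and increasing, and $G(a)\ge\min\{a,1\}/44$ for $a\ge0$. If each token $j$ holds $\Lambda(p_j-\bar p)$ in a register, then one attention step computes $\Lambda G(a)$ from any register $a$.*

*Proof.* Oddness follows from the symmetry of the $p_j$ about $\bar p$. The derivative $G'(a)$ is the variance of $p_j$ under weights proportional to $e^{ap_j}$. For $|a|\le1$ these weights are at least $1/(eN)$. Therefore
$$G'(a)\ge\frac{1-N^{-2}}{12e}\ge\frac1{16e}>\frac1{44}.$$
The attention step uses the query $a$, the key $p_j$ and the given register as its value. ∎

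Preparing a large $\Lambda$ takes many local steps. Once it has been prepared, every later attention layer can reuse it.

### 3.2 Proof of Proposition 1

Let $w=\lfloor W/C\rfloor$, where the absolute constant $C$ is large enough to accommodate the $O(w)$ registers used below. We may assume $w\ge44^2$. Put $\tau_l=\sum_{j<l}(L_j-1)$ and $\tau=\tau_{K+1}$. By Lemma 2 we have $\tau$ local steps, and attention layer $l$ follows step $\tau_l$. The $\tau_l$ are distinct positive integers, and $\tau_l\ge D_l/2$.

**Step 1: Amplify a signal.** Keep $w$ copies of a register with initial value $p_j-\bar p$, and $w$ copies of a signal $\rho$. Every local step multiplies both by $wB$, as in Lemma 4(a). Attention layer $l$ adds $(wB)^{\tau_l}G(\rho)$ to each copy of the signal. By Lemma 6, this turns a signal $\rho\ge0$ into one of size at least $(wB)^{\tau_l/2}\min\{\rho,1\}$.

A zero signal stays zero. If the signal equals $\rho\ge0$ just after local step $t$, then its final value is at least
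$$\min\{1,(wB)^{\eta(t)}\rho\},\qquad\eta(t)=\tau-t+\frac12\sum_{l\le K:\ \tau_l\ge t}\tau_l. \tag{6}$$
The signal is the output of the program. Taking an input entry as the initial signal gives $\mathfrak L\ge(wB)^{\eta(0)}$, which is the required bound on $\mathfrak L$.

**Step 2: Feed a table into the signal.** Now start with $\rho=0$. Consider inputs whose first entry is
$$x=\frac{i+z/2}{w^2\tau},\qquad i\in\{0,\dots,w^2\tau-1\},\quad z\in[0,1].$$
In parallel with Step 1, compute $z=2\operatorname{dist}(w^2\tau x,\mathbb Z)$, then $i=(tw+u)w+v$, and then the indicators of Lemma 5. This takes $t_0=O(\log\tau)$ steps.

Next run the rounds of Lemma 5, with the inner sum in (5) replaced by $z-\sum_{u'}a_{t'u'v'}e_{u'}$. Add the result of each round to the signal. Round $t$ ends at step $s_t=t_0+b(t+1)$, where $b$ is an absolute constant. We use only the rounds with $s_t\le\tau/2$, and only addresses belonging to those rounds.

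At address $i$ the signal is zero until step $s_t$, when it becomes $\sigma_R(z-a_i)$. No later round adds anything. The other tokens do not interfere, because all keys and values depend only on the position.

**Step 3: Count separated functions.** Let each of the $w^2$ entries of round $t$ range over the multiples of $3\epsilon(wB)^{-\eta(s_t)}$ in $[0,1]$. Suppose that two tables differ, say $a_i<a_i'$. At address $i$ with $z=a_i'$, the second Transformer outputs $0$. By (6), the first outputs at least $3\epsilon$. Hence
$$\log\mathcal N(\epsilon,\mathcal F_N)\ge w^2\sum_{t:\,s_t\le\tau/2}\Big(\eta(s_t)\log(wB)+\log\frac1{3\epsilon}\Big). \tag{7}$$

Put $t_*=4(t_0+b)$. If $\tau_l\ge t_*$, then at least $\tau_l/(4b)$ rounds satisfy $s_t\le\tau_l/2$. For each of them, the index $l$ contributes at least $\tau_l/2$ to $\eta(s_t)$. For $l=K+1$ this contribution is the term $\tau-s_t$. Therefore
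$$\sum_t\eta(s_t)\ge\frac1{8b}\sum_{l:\,\tau_l\ge t_*}\tau_l^2\ge\frac1{8b}\Big(\sum_{l=1}^{K+1}\tau_l^2-t_*^3\Big)\gtrsim\sum_{l=1}^{K+1}D_l^2 .$$
The middle inequality uses that the $\tau_l$ are distinct. The last uses $t_*^3\le\tau^2/2$, which holds for large $C_0$. The sum in (7) has $\gtrsim\tau$ terms, and $\log(1/(3\epsilon))\gtrsim\log(1/\epsilon)$. This proves the lower bound in part 2.

For part 3, set every attention layer to the identity. The same argument applies with $\eta(t)=\tau-t$, and it gives the terms with $l=K+1$. ∎

## 4 Proof of Proposition 2: Memorization on Long Sequences

Put $A=2^{\beta+3}$, $R=\lfloor\log_2N/(\beta+3)\rfloor$ and $\delta=N^{-3}$. Then $N\ge A\ge16$ and $1\le R\le Q^2$. We store $Q$ real numbers. Each encodes $k$ integers below $N$, and each of these integers encodes $R$ of the $y_i$.

**Step 1: Prepare two attention maps.** By (2) and Lemma 4(a), each token $j$ can compute the four numbers
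$$44N(p_j-\bar p),\qquad j,\qquad20Nj,\qquad-10Nj^2$$
in $O(kL)$ local steps. We do this once.

By Lemma 6, one attention step now computes $g(a)=44NG(a)$. This function is continuous, and $g([-1,1])\supseteq[-N,N]$.

A second attention step uses the query $(y,1)$, the key $(20Nj,-10Nj^2)$ and the value $j$. It computes the continuous function
$$\operatorname{Rd}(y)=\frac{\sum_jj\,e^{-10N(y-j)^2}}{\sum_je^{-10N(y-j)^2}}\in[0,N-1].$$
Suppose that $|y-z|\le1/4$ for an integer $z\in[0,N)$. Then $(y-j)^2-(y-z)^2\ge1/2$ for $j\ne z$. So the tokens other than $z$ have total weight at most $Ne^{-5N}\le N^{-4}$, and
$$|\operatorname{Rd}(y)-z|\le\delta. \tag{8}$$
The keys and values of both maps depend only on the position. Each token can therefore apply them to its own registers, independently of the other tokens.

**Step 2: Store $k$ integers in one real number.** Define
$$\Phi(a)=8\big(g(a)-\operatorname{Rd}(g(a))\big).$$
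We claim that for every integer $z\in[0,N)$ and every $a'\in[-1,1]$ there is an $a\in[-1,1]$ with
$$|g(a)-z|\le\tfrac14,\qquad\Phi(a)=a'.$$
By (8), the continuous function $8(y-\operatorname{Rd}(y))$ is at most $-1$ at $y=z-\frac14$ and at least $1$ at $y=z+\frac14$. It therefore equals $a'$ at some $y$ between these points. This $y$ lies in $g([-1,1])$, which proves the claim.

For $0\le u<Q$ and $0\le t<k$, put
$$z_{u,t}=\sum_{r=0}^{R-1}y_{(uk+t)R+r}\,A^r .$$
For every $r\le R$, the lowest $r$ terms of this sum add up to at most
$$\frac A8\cdot\frac{A^r}{A-1}\le\frac{A^r}7. \tag{9}$$
In particular $z_{u,t}<N$. Apply the claim for $t=k-1,\dots,0$ in turn, starting from $a'=0$. This yields numbers $a_u\in[-1,1]$ such that
$$\big|g(\Phi^{t}(a_u))-z_{u,t}\big|\le\tfrac14\qquad(0\le t<k), \tag{10}$$
where $\Phi^t$ is the $t$-th iterate. The $a_u$ are chosen for the exact maps $g$ and $\operatorname{Rd}$, so no error accumulates along the iteration.

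**Step 3: Retrieve the integer.** Given $i$, compute $u,t,r$ with $i=(uk+t)R+r$. Since $I\le Q^4\le w^{8kL}$, this takes $O(kL)$ local steps by Lemma 4(c). Look up $(a_u+1)/2$ by Lemma 5, with $\tau=kL$ and $x=1$, and recover $a_u$.

Now apply $\Phi$ $k$ times. Each round takes two attention steps and $O(1)$ local steps. In round $t'$, multiply $\operatorname{Rd}(g(\Phi^{t'}(a_u)))/N\in[0,1]$ by the indicator of $t'=t$, using (4) and a counter. Add up the results. By (8) and (10), the sum is $\tilde z/N\in[0,1]$, where $|\tilde z-z_{u,t}|\le\delta$.

**Step 4: Retrieve $y_i$.** Write $r=r_1Q+r_0$ with $0\le r_0,r_1<Q$. Two applications of Lemma 5 multiply $\tilde z/N$ by $A^{-r_0}$ and by $A^{-Qr_1}$. Multiplying by $N$ gives $y=\tilde zA^{-r}$. All of this takes $O(kL)$ local steps.

Let $Z_r=\lfloor z_{u,t}A^{-r}\rfloor$, so that $y_i=Z_r-AZ_{r+1}$. By (9), both $|y-Z_r|$ and $|y/A-Z_{r+1}|$ are at most $1/7+\delta\le1/4$. Compute
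$$v=\operatorname{Rd}(y)-A\operatorname{Rd}(y/A)+\tfrac14 .$$
By (8) and $(A+1)\delta\le1/4$, we have $v\in[y_i,y_i+\frac12]$. Hence $y_i=v-\operatorname{dist}(v,\mathbb Z)$. The multiplication by $A\le N$ takes $O(kL)$ steps, and the last distance takes $O(1+\beta/\log w)$ steps by Lemma 4(b).

The program has $2k+2$ attention steps in total, and the other costs are as stated. ∎

## 5 Proof of Proposition 3: Approximation of Hölder Functions

Write $\nu=dn$. We use two classical facts.

- Every $f\in\mathcal H$ extends to $\mathbb R^\nu$ with $C^{s,\lambda}$ norm $O(1)$ [16, Chapter VI].
- A ball of radius $O(1)$ in $C^{s,\lambda}([-1,1]^\nu)$ contains a sup-norm $\eta$-net with at most $2^{C\eta^{-\nu/\gamma}}$ elements, for $0<\eta\le1$ [11].

Put $J=\lfloor(c_1Qk\log_2N)^{1/\nu}\rfloor$, where the constant $c_1\le1$ is chosen below. We aim for the error $O(J^{-\gamma})$. We may assume that $J$ exceeds any given constant, since otherwise the zero function suffices. By (2), $J^\nu\le Q^4\le w^{8kL}$. Hence each operation of Lemma 4 with range or precision $J^{O(1)}$ costs $O(kL)$ local steps.

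**Step 1: Describe $f$ by $O(J^\nu)$ bits.** Storing a Taylor polynomial at every grid point would lose a logarithm. We avoid this with a codebook of local residuals, following the caching idea of [23].

Let $\ell\le J$ be a positive integer and put $h=\ell/J$. For $\boldsymbol a\in\{0,\dots,\lfloor J/\ell\rfloor\}^\nu$, let $P_{\boldsymbol a}$ be the degree $s$ Taylor polynomial of $f$ at $h\boldsymbol a$. Define
$$r_{\boldsymbol a}(\boldsymbol u)=h^{-\gamma}(f-P_{\boldsymbol a})(h\boldsymbol a+h\boldsymbol u),\qquad\boldsymbol u\in[-1,1]^\nu .$$
The derivatives of $r_{\boldsymbol a}$ of order at most $s$ vanish at $0$, and those of order $s$ have $\lambda$-Hölder constant $O(1)$. So all the $r_{\boldsymbol a}$ lie in a fixed Hölder ball.

Take an $\ell^{-\gamma}$-net $\varphi_0,\dots,\varphi_{V-1}$ of this ball, with $V\le2^{C\ell^\nu}$. Let $v(\boldsymbol a)$ be the index of a net element within $\ell^{-\gamma}$ of $r_{\boldsymbol a}$. Choose $\ell=\lfloor(\log_2J/(2C))^{1/\nu}\rfloor$, so that
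$$\ell^\nu\asymp\log J,\qquad V\le\sqrt J .$$
For $\boldsymbol b\in\{0,\dots,\ell-1\}^\nu$, let $S_{v,\boldsymbol b}$ be the degree $s$ Taylor polynomial of $\varphi_v$ at $\boldsymbol b/\ell$.

Let $\boldsymbol x\in[0,1]^\nu$ and $\boldsymbol i=\ell\boldsymbol a+\boldsymbol b\in\{0,\dots,J\}^\nu$ satisfy $\|J\boldsymbol x-\boldsymbol i\|_\infty\le1$. Then $\boldsymbol u=J\boldsymbol x/\ell-\boldsymbol a$ lies in $[-1,1]^\nu$ and is within $1/\ell$ of $\boldsymbol b/\ell$. The net property and Taylor's theorem give
$$\big|f(\boldsymbol x)-P_{\boldsymbol a}(\boldsymbol x)-h^\gamma S_{v(\boldsymbol a),\boldsymbol b}(\boldsymbol u)\big|\lesssim h^\gamma\ell^{-\gamma}=J^{-\gamma}. \tag{11}$$

The monomial coefficients of all these polynomials are $O(1)$. Rounding them to multiples of $J^{-\gamma}$ preserves (11). After a shift, the rounded coefficients and the indices $v(\boldsymbol a)$ form $O(1)$ arrays of nonnegative integers with $\beta=O(\log J)$ bits each. The arrays are indexed by $\boldsymbol a$ or by $(v,\boldsymbol b)$. Each has length at most
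$$\max\{(2J/\ell)^\nu,\ V\ell^\nu\}\lesssim J^\nu/\log J .$$

**Step 2: Store the arrays.** For large $C_2$, the assumption $N\ge Q^{C_2}$ gives $N\ge2^{\beta+3}$. Proposition 2 then stores an array of length
$$I\ge\frac{Qk\log_2N}{2(\beta+3)}\gtrsim\frac{J^\nu}{c_1\log J}.$$
For small $c_1$ this is enough for each of our arrays. Since $\beta=O(kL\log w)$, each lookup has scale $(k,w)$.

Given $\boldsymbol x$ and $\boldsymbol i$, a token computes $\boldsymbol a,\boldsymbol b,\boldsymbol u$ by Lemma 4. It looks up $v(\boldsymbol a)$ and then the coefficients, converting each multi-index to an integer address by a linear map. It evaluates the polynomials in (11) by Lemma 4(d), with the factors scaled and truncated to $[-1,1]$. Finally it truncates the result to $[-1,1]$.

Call the outcome $F(\boldsymbol x,\boldsymbol i)$. It lies in $[-1,1]$ for all real arguments. Under the hypothesis of (11), it is within $O(J^{-\gamma})$ of $f(\boldsymbol x)$.

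**Step 3: Locate a grid point.** We use shifted grids and a partition of unity, as in [24]. Put
$$\psi(y)=\sigma_R\big(1-4\operatorname{dist}(y+\tfrac34,\mathbb Z)\big),\qquad\iota(y)=y-\operatorname{dist}(y,\mathbb Z),\qquad\mathcal E=\{0,\tfrac14,\tfrac12,\tfrac34\}.$$
Then $\sum_{e\in\mathcal E}\psi(y+e)=1$. If $\psi(y)>0$, the fractional part of $y$ lies in $(0,\frac12)$, and so $\iota(y)=\lfloor y\rfloor$.

For $\boldsymbol e\in\mathcal E^\nu$, let
$$\Psi_{\boldsymbol e}=\prod_{r=1}^\nu\psi(Jx_r+e_r),\qquad\boldsymbol i_{\boldsymbol e}=\big(\iota(Jx_r+e_r)\big)_{r\le\nu}.$$
The weights $\Psi_{\boldsymbol e}$ are nonnegative and sum to one. Whenever $\Psi_{\boldsymbol e}>0$, the pair $(\boldsymbol x,\boldsymbol i_{\boldsymbol e})$ satisfies the hypothesis of (11). Hence, on the whole cube,
$$\Big|f(\boldsymbol x)-\sum_{\boldsymbol e}\Psi_{\boldsymbol e}F(\boldsymbol x,\boldsymbol i_{\boldsymbol e})\Big|\lesssim J^{-\gamma}.$$
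The sum consists of $4^\nu$ products of $\nu+1$ numbers in $[-1,1]$. Lemma 4 computes it with a further error $O(J^{-\gamma})$.

**Step 4: Collect the window.** It remains to give token $j$ the vector $\boldsymbol x=(\boldsymbol x_j,\dots,\boldsymbol x_{j+n-1})$ at the start. Use the keys of $\operatorname{Rd}$, the query $(j+r,1)$ with $0\le r<n$, and one input row as the value. By the weight estimate preceding (8), $\nu$ such attention steps produce a point of $[0,1]^\nu$ within $N^{-4}$ of $\boldsymbol x$. This changes $f$ by $O(N^{-4\min\{\gamma,1\}})$, which is $O(J^{-\gamma})$ for large $C_2$.

The whole program consists of $O(1)$ programs of scale $(k,w)$, so it has scale $(k,w)$. ∎

## 6 Proof of Lemma 1: Estimation of Lipschitz Constants

Write $\|\cdot\|$ for the maximum-entry norm. Suppose that the input of a layer has norm at most $a$, with $a\ge1$.

An affine layer, with or without ReLU, has output norm at most $(W+1)Ba$. It is $P$-Lipschitz in its input and $(W+1)a$-Lipschitz in its parameters. The embedding is a layer of this kind.

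The columns of a softmax matrix are probability vectors. So an attention layer has output norm at most $a+W^3B^2a$. Normalization has output norm at most $W$ and Lipschitz constant at most $W$, so in the normalized variant the bound is $a+W^4B^2$. In every case the output norm is at most $P^5a$.

There are $l+D_l\le2D_l$ layers up to the end of block $l-1$. All hidden states up to that point therefore have norm at most $P^{10D_l}$.

Now change the input and the parameters of an attention layer by at most $\delta$, keeping the input norm at most $a$.

- A logit is a sum of at most $W^3$ monomials, each with two parameters and two input entries. It changes by at most $4W^3B^2a^2\delta$.
- An entry of $\boldsymbol W_O\boldsymbol W_V\boldsymbol Y$ has size at most $W^2B^2a$. It changes by at most $3W^2B^2a\delta$.

The softmax has Jacobian $\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top$, where $\boldsymbol\pi$ is its value. This gives $\|\sigma_S(\boldsymbol u)-\sigma_S(\boldsymbol u')\|_1\le2\|\boldsymbol u-\boldsymbol u'\|_\infty$, independently of $N$ [6]. Summing over at most $W$ heads, the output changes by at most
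$$\delta+W\big(3W^2B^2a+8W^5B^4a^3\big)\delta\le12W^6B^4a^3\delta\le P^{10}a^3\delta .$$
Thus attention layer $l$ is $P^{40D_l}$-Lipschitz, jointly in its input and its parameters. In the normalized variant we may take $a=W$ and replace $\delta$ by $W\delta$, which gives the constant $P^{14}$.

Consider a perturbation of an affine layer of stage $j$. That layer and the later affine layers contribute a factor of at most $P^{2+10D_{K+1}}P^{D_{K+1}}\le P^{13D_{K+1}}$. The later attention layers contribute at most $\prod_{l=j}^KP^{40D_l}$. The total is at most $P^{40\Sigma_j}$.

The same product bounds a perturbation of attention layer $j$ and, with $j=1$, a perturbation of the input. In the normalized variant the attention layers contribute at most $P^{14K}$, and the total is at most $P^{27D_{K+1}}$. ∎

## 7 Conclusions

A feedforward layer with bounded weights has a bounded gain. An attention layer can use as its gain any large number that the earlier layers have prepared. This accounts for the quadratic exponent in the Lipschitz estimate of [12], and it leads to the entropy formula of Theorem 1. On long sequences the same mechanism reads a large digit in a constant number of layers. The whole entropy then becomes available for memorization, approximation and regression.

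Several questions remain. Our entropy lower bound assumes a uniform width, and a two-sided formula for dimension vectors with bottlenecks is open. Our positional encoding is fixed, and we have not studied learned encodings. Finally, the constructions use weights of very high precision, and we do not know whether gradient-based training can exploit any of this extra capacity.
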